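# The smallest bandwidth for inference in high-dimensional convoluted rank regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existing theory of debiased convoluted rank regression keeps the bandwidth $h$ bounded away from zero. We determine, up to logarithmic factors, how small $h$ can be when it is used both to fit the model and to estimate the Hessian. The answer is $s/n^2$, where $s$ is the sparsity and $n$ the sample size. We consider the LASSO penalty, compactly supported kernels and $s\log^3p=o(\sqrt n)$. For sub-Gaussian predictors with a sparse precision matrix, and under mild conditions on the error density, the bootstrap simultaneous confidence intervals are valid once $\min(n,n^2h)$ exceeds $s$ by a power of $\log p$. For the converse we take standard Gaussian predictors and errors, strong signals and $h\le n^{-1/2}$. The fitted residuals are then asymptotically indistinguishable, in total variation, from a Gaussian sample with $s$ planted near ties. These ties inflate the estimated curvature by an explicit multiple of $s/(n^2h)$. If $s\ge\log p$ and $n^2h=o(s)$, intervals that involve an active coefficient have coverage tending to zero. This holds with the plug-in scalar curvature, and with the constrained $\ell_1$ inverse Hessian whenever it exists and its tuning parameter lies outside a logarithmic window.

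*Keywords:* Bandwidth, convoluted rank regression, debiased method, Kac–Rice formula, lower bound, simultaneous inference.

## 1 Introduction

Rank regression needs no moments of the errors and loses little efficiency when they are normal. Wang et al. (2020) developed its penalized version for high-dimensional data, and Zhou et al. (2024) eased the computation by convolving the loss with a kernel of bandwidth $h$. Cai et al. (2025) then debiased the smoothed estimator and constructed simultaneous confidence intervals with a multiplier bootstrap.

The inference theory of Cai et al. (2025) assumes that $h$ is bounded below by a constant. Even their LASSO error bound asks for $h\gtrsim\sqrt{s\log p\log n/n}$. Small bandwidths matter for two reasons. Their efficiency comparisons are evaluated as $h\to0$, and they leave the formal connection with unsmoothed rank regression open. Also, $h$ is measured in the units of the response, so the default $h=1$ is a small bandwidth whenever the noise scale is large.

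Several related results are available. For smoothed quantile regression, Tan et al. (2022) require $h\gtrsim\sqrt{s\log p/n}$. Tasdan (2026) studies another smoothing of ranks under $nh\to\infty$, and Tu et al. (2026) obtain Bahadur representations for rank regression with general scores. Estimating the curvature of the rank loss from residual differences is classical in fixed dimension (Koul et al., 1987). Closest in spirit is the small bandwidth theory of U-statistics, in which the condition $n^2h\to\infty$ appears (Jammalamadaka and Janson, 1986; Cattaneo et al., 2014, 2025). There the kernel is applied to independent observations. Here it is applied to residuals from a high-dimensional fit, and the fit itself pushes pairs of residuals into the kernel window.

This dependence decides the answer. A vector with $s$ free coefficients can make about $s$ residuals coincide, which creates about $s^2$ ties. An argument that uses only the sparsity and the error bound of the estimator therefore cannot go below $h=s^2/n^2$. We show that the actual minimizer forms no large cluster. In the Gaussian model, its effect is that of $s$ disjoint nearly tied pairs.

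Our contributions are as follows. All concern the LASSO penalty and compactly supported kernels, under the assumptions of Section 2.

- We obtain a Bahadur representation for every $h\in[0,1]$, including the unsmoothed loss. Our sparsity condition is $s\log^3p=o(\sqrt n)$, where Cai et al. (2025) need $s^2\log^3p=o(\sqrt n)$ for inference.
- We prove that their intervals are valid when $\min(n,n^2h)$ exceeds $s$ by a power of $\log p$.
- In a Gaussian model with strong signals, we identify the joint law of all residuals in total variation. This yields the exact bias of the curvature estimate, an exact limiting coverage, and the failure of the intervals when $n^2h=o(s)$, for the tuning specified in Theorem 3.3.

Section 2 studies the debiased estimator and the Hessian. Section 3 gives the upper and lower bounds for inference, and Section 4 concludes. The proofs are in the Supplementary Material that follows.

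**Notations.** For a matrix, $\|\cdot\|_{\max}$ is the largest absolute entry, $\|\cdot\|_\infty$ the largest absolute row sum, $\|\cdot\|_2$ the operator norm and $\|\cdot\|_F$ the Frobenius norm. For quantities indexed by observations, a double index denotes a difference, as in $X_{ij}=X_i-X_j$. We put $N=n(n-1)/2$, and "w.h.p." means with probability tending to one. The constants $c,C$, and those hidden in $\lesssim$, do not depend on $n,p,s,h$. The standard normal distribution function is $\Phi$.

## 2 Debiased estimator at small bandwidths

Let $Y_i=X_i^\top\beta^*+\epsilon_i$, $i=1,\dots,n$, with i.i.d. pairs $(X_i,\epsilon_i)$ and $X_i\in\mathbb R^p$ independent of $\epsilon_i$. Write $\mathcal S$ for the support of $\beta^*$ and $s=|\mathcal S|\ge1$. The convoluted loss is $L_h(y)=\mathbb E|y-h\xi|$, where $\xi$ has density $K$. For $h>0$ we have $L_h''=2K_h$, with $K_h=h^{-1}K(\cdot/h)$. For $h=0$, the derivative at a tie may be given any value in $[-1,1]$, antisymmetric in the two indices.

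Let
$$
\hat\beta_h\in\arg\min_\beta\ \mathcal L(\beta)+\lambda\|\beta\|_1,\qquad \mathcal L(\beta)=\frac1N\sum_{i<j}L_h(Y_{ij}-X_{ij}^\top\beta),
$$
and $\hat\epsilon_i=Y_i-X_i^\top\hat\beta_h$. The score, the curvature and the Hessian are estimated by
$$
\hat S_h=\frac1N\sum_{i<j}L_h'(\hat\epsilon_{ij})X_{ij},\quad 
\hat a_h=\frac1N\sum_{i<j}L_h''(\hat\epsilon_{ij}),\quad 
\hat J_h=\frac1N\sum_{i<j}L_h''(\hat\epsilon_{ij})X_{ij}X_{ij}^\top .
$$
Let $S_h$ be the score evaluated at the true errors. We make the following assumptions.

- **(A1)** $X_i$ has mean zero and bounded sub-Gaussian norm. The eigenvalues of its covariance matrix $\Sigma$ are bounded away from zero and infinity.
- **(A2)** $K$ is a symmetric Lipschitz density, supported on $[-1,1]$, with $K(0)>0$. The bandwidth $h=h_n$ lies in $[0,1]$.
- **(A3)** $\epsilon_i$ has a fixed bounded density $f$, and the density $g$ of $\epsilon_{12}$ is Lipschitz.
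- **(A4)** $p\ge n$, $s\log^3p=o(\sqrt n)$, and $\lambda=c_\lambda\sqrt{\log p/n}$ for a sufficiently large constant $c_\lambda$.
- **(B1)** $\max_k\sum_l|(\Sigma^{-1})_{kl}|^q\le C$ for some $q\in(0,1)$.

Assumptions (A1), (B1) and the condition on $g$ are those of Cai et al. (2025). Assumption (A2) covers their Epanechnikov kernel, but not the Gaussian kernel. No moment of the errors is required.

Put $g_h=g*K_h$ (with $g_0=g$), $a_h=2g_h(0)$ and $J_h=2a_h\Sigma$. Given an estimator $\hat W$ of $J_h^{-1}$, the debiased estimator is
$$
\tilde\beta_h=\hat\beta_h+\hat W\hat S_h .
$$
Cai et al. (2025) take $\hat W=\hat W_h$, a solution of
$$
\min_W\sum_{k,l}|W_{kl}|\quad\text{subject to}\quad\|W\hat J_h-I\|_{\max}\le\gamma_n. \tag{1}
$$
As an alternative, they mention dividing an estimator of $\Sigma^{-1}$ by $2\hat a_h$.

Our first result shows that the fit itself imposes no lower bound on $h$.

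**Theorem 2.1.** *Under (A1)–(A4), w.h.p. every minimizer satisfies $\|\hat\beta_h\|_0\lesssim s$ and $\|\hat\beta_h-\beta^*\|_2\lesssim\sqrt{s\log p/n}$. If (B1) also holds, then w.h.p., for every $\hat W$,*
$$
\sqrt n\,\big\|\tilde\beta_h-\beta^*-J_h^{-1}S_h\big\|_\infty\lesssim\frac{s\log^{3/2}p}{\sqrt n}+\sqrt{\log p}\,\|\hat W-J_h^{-1}\|_\infty .
$$

Any restriction on the bandwidth must therefore come from the Hessian. The next proposition is the key to controlling it.

**Proposition 2.1.** *Under (A1)–(A4) with $h>0$, w.h.p. every interval of length $1/n$ contains fewer than $\lceil\log n\rceil$ of the residuals $\hat\epsilon_i$.*

**Remark 2.1.** This property does not follow from error bounds. Take standard Gaussian predictors and $s\to\infty$. W.h.p. some $\lfloor s/2\rfloor$ errors lie in an interval of length $O(s/n)$, and the corresponding rows of the active design have smallest singular value of order $\sqrt s$. Hence some $\beta$ supported on $\mathcal S$, with $\|\beta-\beta^*\|_2\lesssim s/n$, makes these residuals equal. At that $\beta$ the curvature estimate is at least $cs^2/(n^2h)$.

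**Theorem 2.2.** *Assume (A1)–(A4), and suppose that $m:=\min(n,n^2h)\ge s\log^2p$. Then w.h.p.*
$$
|\hat a_h-a_h|+\|\hat J_h-J_h\|_{\max}\lesssim\sqrt{s/m}\,\log^2p .
$$
*If (B1) holds and $\gamma_n\ge C_\gamma\sqrt{s/m}\log^2p$ for a large constant $C_\gamma$, then w.h.p. (1) is feasible and $\|\hat W_h-J_h^{-1}\|_\infty\lesssim\gamma_n^{1-q}$.*

Thus $m$ acts as an effective sample size, and the bound does not deteriorate until $h$ falls below $1/n$.

## 3 Simultaneous inference

For a nonempty $\mathcal G\subseteq\{1,\dots,p\}$, write $\|v\|_{\mathcal G}=\max_{k\in\mathcal G}|v_k|$. With independent standard normal multipliers $e_i$, the bootstrap statistic of Cai et al. (2025) is
$$
T_{boot}=\frac{\sqrt n}{N}\hat W\sum_{i<j}L_h'(\hat\epsilon_{ij})X_{ij}(e_i+e_j).
$$
Fix $\alpha\in(0,1)$, and let $Q_{1-\alpha}$ be the $(1-\alpha)$-quantile of $\|T_{boot}\|_{\mathcal G}$ given the data. The intervals are
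$$
\tilde\beta_{h,k}\pm n^{-1/2}Q_{1-\alpha},\qquad k\in\mathcal G. \tag{2}
$$

### 3.1 Validity above the threshold

Let $\psi_h(y)=\mathbb EL_h'(y-\epsilon_1)$, and let $Z_n$ be centered Gaussian with covariance matrix $\Sigma_Z=a_h^{-2}\,\mathbb E\psi_h^2(\epsilon_1)\,\Sigma^{-1}$.

**Theorem 3.1.** *Assume (A1)–(A4), (B1) and $\|\hat W-J_h^{-1}\|_\infty=o_p(\log^{-2}p)$. Then*
$$
\sup_t\big|\mathbb P(\sqrt n\|\tilde\beta_h-\beta^*\|_{\mathcal G}\le t)-\mathbb P(\|Z_n\|_{\mathcal G}\le t)\big|\to0,
$$
$$
\sup_t\big|\mathbb P(\|T_{boot}\|_{\mathcal G}\le t\mid\text{data})-\mathbb P(\|Z_n\|_{\mathcal G}\le t)\big|\to_p0,
$$
*and the simultaneous coverage of (2) tends to $1-\alpha$.*

**Corollary 3.1.** *Assume (A1)–(A4) and (B1), and put $b_q=4+4/(1-q)$.*

*(i) If $m\gg s\log^{b_q}p$, the conclusions of Theorem 3.1 hold for $\hat W=\hat W_h$, with any $\gamma_n$ such that*
$$
C_\gamma\sqrt{s/m}\,\log^2p\le\gamma_n=o\big(\log^{-2/(1-q)}p\big).
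$$

*(ii) If $n\gg s\log^{b_q}p$, they hold for every $0\le h\le1/n$ with $\hat W=\hat W_{1/n}$, computed from a second fit at bandwidth $1/n$ and tuned as in (i).*

At $h=0$ we have $\Sigma_Z=\{12(\int f^2)^2\}^{-1}\Sigma^{-1}$, and the scalar factor is continuous in $h$. So part (ii) proves that debiased smoothed and unsmoothed rank regression have the same asymptotic variance as $h\to0$. Cai et al. (2025) reached this conclusion heuristically when discussing Fan et al. (2020).

### 3.2 The joint law of the residuals

For the lower bound we use a model with no heavy tails, no correlation and no weak signals.

- **(C1)** $X_i\sim N(0,I_p)$, $\epsilon_i\sim N(0,1)$, $\min_{k\in\mathcal S}|\beta_k^*|\ge2\lambda$, and $0<h\le n^{-1/2}$.

This implies (A1), (A3), (B1) and $a_h=\pi^{-1/2}+O(h^2)$.

Define a law $\mathbb Q$ on $\mathbb R^n$ as follows. Choose $s$ disjoint pairs of indices uniformly at random. Give each chosen pair the joint density proportional to $e^{-(y^2+y'^2)/2}K_h(y-y')$, and give each remaining coordinate the standard normal density, all independently.

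**Theorem 3.2.** *Under (A2), (A4) and (C1), the total variation distance between $\mathbb Q$ and the law of $(\hat\epsilon_1,\dots,\hat\epsilon_n)$ tends to zero.*

Each fitted coefficient thus contributes one nearly tied pair, and the gap within the pair is distributed asymptotically according to the kernel. Write $\kappa=\int K^2$.

**Corollary 3.2.** *Under (A2), (A4) and (C1),*
$$
\hat a_h=a_h+\frac{4\kappa s}{n^2h}+O_p\Big(\frac{\sqrt s}{n^2h}+\frac1{\sqrt{n^2h}}+\frac1{\sqrt n}\Big).
$$
*In particular, if $s\to\infty$, then $\hat a_h/a_h\to_p1$ if and only if $n^2h/s\to\infty$.*

For the Epanechnikov kernel $\kappa=3/5$, and the curvature is inflated by a factor of about $1+4.25\,s/(n^2h)$.

### 3.3 Failure below the threshold

An inflated curvature shortens the intervals and leaves part of the LASSO bias uncorrected. This happens even for $\hat W=I/(2\hat a_h)$, which uses the true $\Sigma$. Let $z_\alpha=\Phi^{-1}(1-\alpha/2)$.

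**Theorem 3.3.** *Assume (A2), (A4), (C1) and $s\ge\log p$.*

*(i) Let $\hat W=I/(2\hat a_h)$ and $\mathcal G=\{k\}$ with $k\in\mathcal S$. If*
$$
\theta_n:=2\sqrt{3\pi}\,\kappa c_\lambda\,\frac{s\sqrt{\log p}}{n^2h}\to\theta\in[0,\infty],
$$
*then the coverage of (2) tends to $\Phi(z_\alpha-\theta)-\Phi(-z_\alpha-\theta)$. Hence the coverage tends to $1-\alpha$ if and only if $n^2h\gg s\sqrt{\log p}$.*

*(ii) Suppose that $n^2h=o(s)$ and $\mathcal G\cap\mathcal S\ne\emptyset$. Then the coverage of (2) tends to zero for $\hat W=I/(2\hat a_h)$, and also for $\hat W=\hat W_h$ with any $\gamma_n\ge s^{-1/2}\log^4p$. If $\gamma_n\le(5s\log p)^{-1/2}$, then w.h.p. (1) is infeasible.*

Under the sparsity condition of Cai et al. (2025), their choice $\gamma_n\asymp sn^{-1/2}\log^2p$ lies in the infeasible range. The theorem makes no claim about $\gamma_n$ between the two stated ranges.

## 4 Conclusions and discussions

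Corollary 3.1 and Theorem 3.3 place the smallest usable bandwidth at $s/n^2$, up to logarithmic factors. Multiplying the response by $\sigma$ is equivalent to dividing $h$ by $\sigma$. Under our assumptions, the default $h=1$ therefore tolerates noise scales from one to nearly $n^2/s$.

The lower bound concerns procedures that use one bandwidth for both the fit and the Hessian. It is not information-theoretic, since a second bandwidth removes it by Corollary 3.1(ii). Under (C1), one can also subtract $4\kappa\|\hat\beta_h\|_0/(n^2h)$ from $\hat a_h$, which gives a consistent estimator once $n^2h\gg\sqrt s$. We have not optimized the logarithmic factors for (1), and our proofs do not cover folded concave penalties.

## Supplementary Material

### S.1 Preliminaries

Put $\ell=\log p$ and $x=s\ell$. By (A4), $x\ge\log n$ and $x\ell^2=o(\sqrt n)$. Let $\mathbf X$ be the design matrix, $r(\delta)=\epsilon-\mathbf X\delta$ and $\hat\delta=\hat\beta_h-\beta^*$. For $r\in\mathbb R^n$, define
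$$
\Psi(r)=\sum_{i<j}L_h(r_{ij}),\qquad u(r)=\nabla\Psi(r),\qquad H(r)=\nabla^2\Psi(r).
$$
Thus $u_i(r)=\sum_{j\ne i}L_h'(r_{ij})\in[-n,n]$, and $H(r)$ is the graph Laplacian with edge weights $2K_h(r_{ij})$.

Put $S(\delta)=\mathbf X^\top u(r(\delta))/N$, so that $S(0)=S_h$. The optimality condition is $S(\hat\delta)\in\lambda\,\partial\|\hat\beta_h\|_1$. When $h=0$ it holds for a suitable choice of values at ties, and the bounds of Section S.2 hold for every choice.

Both $a_h$ and $\mathbb E\psi_h^2(\epsilon_1)$ are continuous on $[0,1]$. The first is positive because $g(0)>0$ and $K(0)>0$. The second is positive because $\psi_h(\epsilon_1)=0$ almost surely would force $a_h=\mathbb E\psi_h'(\epsilon_1)=0$. Both are therefore bounded away from zero.

We use standard concentration inequalities from Vershynin (2018) and the following results.

- **(T1)** (Arcones and Giné, 1993.) A degenerate U-statistic of order two, with kernel bounded by $B$, exceeds $CBt/n$ in absolute value with probability at most $Ce^{-t}$.
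- **(T2)** (Janson, 1998, Theorem 10.) Consider a sum of indicators with mean $\mu$ and a dependency graph. Let $\Delta$ be the sum of the joint probabilities over adjacent pairs, and let $\Delta_0$ be the largest sum of the probabilities of the neighbors of one indicator. The sum is at most $\mu/2$ with probability at most $\exp[-c\min\{\mu^2/(\Delta+\mu),\ \mu/\Delta_0\}]$.
- **(T3)** (Freedman, 1975.) A martingale started at zero, with increments bounded by $B$ and total conditional variance at most $V$, exceeds $C(\sqrt{Vt}+Bt)$ in absolute value with probability at most $2e^{-t}$.
- **(T4)** (Chernozhukov et al., 2022.) Take i.i.d. centered vectors whose coordinates have bounded sub-exponential norms and variances bounded below. On rectangles, their normalized sum is within $C\{\log^5(pn)/n\}^{1/4}$ of the Gaussian law with the same covariance. Changing that covariance by $\Delta$ in $\|\cdot\|_{\max}$ changes Gaussian rectangle probabilities by at most $C\sqrt\Delta\,\ell$. Moving the sides of a rectangle by $\eta$ changes them by at most $C\eta\sqrt\ell$ (Nazarov's inequality).

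By (A1), w.h.p.
$$
\|\mathbf X\|_{\max}\le C\sqrt\ell,\qquad \|\mathbf Xv\|_2\le C\sqrt n\|v\|_2\ \text{ if }\|v\|_0\le x,\qquad \|S(0)\|_\infty\le\lambda/2. \tag{S1}
$$
The last bound follows by conditioning on the errors.

When a bounded U-statistic kernel is needed, we multiply it by the indicator that both predictor vectors have sup-norm at most $C\sqrt\ell$. This changes nothing on (S1). For large $C$, it changes each expectation below by $O(n^{-2})$ uniformly in $h$, because integrating out one error bounds $L_h''$ by $2\|f\|_\infty$.

For fixed $\delta$, the $r_i(\delta)$ are i.i.d. with density at most $\|f\|_\infty$. The number of other residuals within $x/n$ of a given one is dominated by a binomial variable with mean $O(x)$. Hence, for any $C_1$, there is $C$ such that with probability at least $1-e^{-C_1x}$,
$$
\#\{i:r_i(\delta)\in I\}\le C(n|I|+x)\quad\text{for all intervals }I. \tag{S2}
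$$

### S.2 Proof of Theorem 2.1

*Step 1: error bounds.* Let $D(\delta)=\mathcal L(\beta^*+\delta)-\mathcal L(\beta^*)$. The function $y\mapsto\mathbb E\{L_h(\epsilon_{12}-y)-L_h(\epsilon_{12})\}$ is even and has the Lipschitz second derivative $2g_h$. Hence
$$
\mathbb ED(\delta)=a_h\delta^\top\Sigma\delta+O(\|\delta\|_2^3)\ge c\|\delta\|_2^2\quad\text{for }\|\delta\|_2\le c_0,
$$
with a small constant $c_0\le1$.

Write $D$ as an average of means over $\lfloor n/2\rfloor$ disjoint pairs. Since $L_h$ is 1-Lipschitz, Jensen's inequality, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, for $t,b>0$,
$$
\mathbb E\exp\Big\{t\sup_{\|\delta\|_1\le b}|D(\delta)-\mathbb ED(\delta)|\Big\}\le2p\exp(Ct^2b^2/n).
$$
Take a union bound over dyadic $b$ between $1/n$ and $2\sqrt p$. For large $c_\lambda$, w.h.p. $|D-\mathbb ED|\le(\lambda/2)(\|\delta\|_1+1/n)$ on the Euclidean unit ball.

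If $\|\delta\|_2\le c_0$ and $\beta^*+\delta$ has penalized loss at most that of $\beta^*$, it follows that
$$
c\|\delta\|_2^2+\tfrac\lambda2\|\delta_{\mathcal S^c}\|_1\le\tfrac{3\lambda}2\sqrt s\|\delta\|_2+\lambda/n .
$$
This excludes $\|\delta\|_2=c_0$. By convexity, every minimizer satisfies $\|\hat\delta\|_2\lesssim\sqrt{x/n}$ and $\|\hat\delta\|_1\lesssim s\lambda$. Splitting the sorted coordinates into blocks of size $s$ and using (S1) gives $\|\mathbf X\hat\delta\|_2\lesssim\sqrt x$.

*Step 2: displacement of the ranks.* Let $R_i=\sum_{j\ne i}|L_h'(\hat\epsilon_{ij})-L_h'(\epsilon_{ij})|$. We claim that w.h.p.
$$
\|R\|_2\lesssim n\sqrt x. \tag{S3}
$$
Put $v=\mathbf X\hat\delta$. Since $L_h'(y)=\mathbb E\,\mathrm{sign}(y-h\xi)$,
$$
R_i\le2\,\mathbb E_\xi\,\#\{j:|\epsilon_{ij}-h\xi|\le|v_i|+|v_j|\}.
$$
Fix $\xi$ and use (S2) at $\delta=0$. The indices $j$ with $|v_j|\le|v_i|$ contribute $O(n|v_i|+x)$ to the count. For the others, $\epsilon_i$ lies in the interval $I_j$ with center $\epsilon_j+h\xi$ and radius $2|v_j|$. Moreover,
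$$
\sum_i\Big(\sum_j1\{\epsilon_i\in I_j\}\Big)^2\le2\sum_j\#\{l:|\epsilon_{lj}|\le4|v_j|\}\cdot\#\{i:\epsilon_i\in I_j\}\lesssim\sum_j(n|v_j|+x)^2 .
$$
Minkowski's inequality over $\xi$ gives $\|R\|_2\lesssim n\|v\|_2+x\sqrt n$, which proves (S3).

*Step 3: sparsity.* We argue as in Belloni and Chernozhukov (2011). For a subset $M$ of the support of $\hat\beta_h$ with $|M|\le x$, optimality, (S1) and (S3) give
$$
\tfrac12\lambda\sqrt{|M|}\le\|\{S(\hat\delta)-S(0)\}_M\|_2\lesssim\sqrt n\,\|R\|_2/N\lesssim\sqrt{x/n}.
$$
So $|M|\lesssim s$. Since $x/s\to\infty$, the whole support has size $O(s)$. Thus w.h.p. every $\hat\delta$ lies in
$$
\mathcal D=\{\delta:\|\delta\|_0\le C_0s,\ \|\delta\|_2\le C_0\sqrt{x/n}\}.
$$
Let $\mathcal N\subset\mathcal D$ be an $n^{-10}$-net in the $\ell_1$ norm, with $\log|\mathcal N|\lesssim x$. By a union bound and (S1), w.h.p. (S2) holds for all $\delta\in\mathcal D$ at once.

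*Step 4: linearization.* We show that w.h.p.
$$
\sup_{\delta\in\mathcal D}\|S(\delta)-S(0)+J_h\delta\|_\infty\lesssim x\sqrt\ell/n. \tag{S4}
$$
Fix $\delta\in\mathcal N$ and a coordinate $k$. Apply the Hoeffding decomposition to the kernel $\{L_h'(r_{12}(\delta))-L_h'(\epsilon_{12})\}(X_{12})_k$.

- The mean is $-(J_h\delta)_k+O(\|\delta\|_2^2)$, because $g_h$ is Lipschitz.
- The conditional mean given the first observation is bounded in absolute value by $2\|f\|_\infty\mathbb E\{|X_{12}^\top\delta||(X_{12})_k|\mid X_1\}$. This has sub-exponential norm $O(\|\delta\|_2)$. By Bernstein's inequality, the linear part is $O(x/n)$ except with probability $e^{-C_1x}$.
- By (T1), the degenerate part is $O(x\sqrt\ell/n)$ except with probability $e^{-C_1x}$.

A union bound gives (S4) on $\mathcal N$. If $h\ge n^{-2}$, it extends to $\mathcal D$ because $L_h'$ is $Cn^2$-Lipschitz. If $h<n^{-2}$, moving to the nearest net point changes only terms with $|r_{ij}|\le2n^{-2}$. There are $O(nx)$ such terms by (S2), and they contribute $O(x\sqrt\ell/n)$.

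Finally,
$$
\tilde\beta_h-\beta^*-J_h^{-1}S_h=J_h^{-1}\{S(\hat\delta)-S(0)+J_h\hat\delta\}+(\hat W-J_h^{-1})S(\hat\delta).
$$
Here $\|J_h^{-1}\|_\infty\lesssim1$ by (B1). Also $\|S(\hat\delta)\|_\infty\lesssim\lambda$ by optimality, since (S4) shows that the choice of values at ties changes $S(\hat\delta)$ by $o(\lambda)$. This proves the theorem. $\square$

### S.3 Proof of Proposition 2.1

Let $k_n=\lceil\log n\rceil$ and $t_0=1/(n\sqrt x)$. We first show that the loss is strongly convex down to the scale $t_0$, whatever the bandwidth.

**Lemma S.1.** *W.h.p., for all index sets $T$ of size $k_n$ and all $\delta,\delta'\in\mathcal D$ with $t=\|\delta-\delta'\|_2\ge t_0$,*
$$
\sum_{i<j,\ i,j\notin T}\{L_h'(r_{ij}(\delta))-L_h'(r_{ij}(\delta'))\}\{r_{ij}(\delta)-r_{ij}(\delta')\}\ge cn^2t^2 .
$$

*Proof.* By symmetry and the Paley–Zygmund inequality, there is $c_1>0$ with $\mathbb P(X_{12}^\top v\ge2c_1)\ge c_1$ for all unit vectors $v$. Let $c_2\le c_1/2$ be a small constant such that $K\ge K(0)/2$ on $[-c_2,c_2]$.

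Fix $T$, $\delta\in\mathcal N$, a unit vector $v$ and $\rho\in[c_2t_0/2,c_2]$. Count the pairs $i<j$ outside $T$ with
$$
X_{ij}^\top v\ge2c_1,\qquad\rho/4<r_{ij}(\delta)<\rho/2 .
$$
Each pair has probability
$$
\mathbb E\Big[1\{X_{12}^\top v\ge2c_1\}\int_{\rho/4}^{\rho/2}g(y+X_{12}^\top\delta)\,dy\Big]\asymp\rho,
$$
since $g$ is Lipschitz, $g(0)>0$, $c_2$ is small and $\|\delta\|_2\to0$. Two pairs that share an index have joint probability $O(\rho^2)$. So (T2) applies with $\mu\asymp n^2\rho$, $\Delta\lesssim n^3\rho^2$ and $\Delta_0\lesssim n\rho$. The count is at least $cn^2\rho$, except with probability
$$
\exp\{-c\min(n,n^2\rho)\}\le\exp(-c'n/\sqrt x).
$$
As $n/\sqrt x\gg x+\log^2n$, we may take a union bound over $T$, $\mathcal N$, dyadic $\rho$ and an $n^{-10}$-net of the $2C_0s$-sparse unit vectors.

Now take $\delta,\delta'$ as in the lemma, $v=(\delta'-\delta)/t$ and $\rho=c_2\max(t,h)$. By the preceding bound, at least $cn^2\rho$ pairs outside $T$ satisfy $X_{ij}^\top v\ge c_1$ and $0<r_{ij}(\delta)<\rho$. Each contributes at least
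$$
2c_1t\,\mathbb P_\xi\{r_{ij}(\delta)-c_1t<h\xi<r_{ij}(\delta)\}\gtrsim t^2/\rho .
$$
Indeed, if $h\le t$, the interval contains $(-c_2h,0)$. If $h>t$, it contains a subinterval of $(-c_2h,c_2h)$ of length $c_2t$. All other terms are nonnegative. $\square$

Let $\mathcal E$ be the event that (S1) holds, every $\hat\delta$ lies in $\mathcal D$, (S2) holds on $\mathcal D$, and the conclusion of Lemma S.1 holds.

Fix $T$ of size $k_n$, an interval $I=[j/n,(j+2)/n]$ with $j\in\mathbb Z$, the design, and the errors outside $T$. Let $B_I$ be the set of values of $\epsilon_T$ for which $\mathcal E$ holds and some minimizer puts all residuals indexed by $T$ in $I$. We claim that $B_I$ has diameter $O(1/n)$ in the sup-norm.

Take two points of $B_I$. Denote the full error vectors by $\epsilon,\epsilon'$, the corresponding minimizers by $\delta,\delta'$, and their residuals by $r,r'$. Put $u=u(r)$, $u'=u(r')$, $t=\|\delta-\delta'\|_2$ and $\tau=t\sqrt x$. By (S1), $\|\mathbf X(\delta-\delta')\|_\infty\lesssim\tau$. The residuals differ by at most $2/n$ on $T$, and the errors agree off $T$. Therefore
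$$
\|\epsilon-\epsilon'\|_\infty+\|r-r'\|_\infty\lesssim\tau+1/n .
$$

It suffices to exclude $\tau>1/n$, that is, $t>t_0$. In that case, (S2) gives for each $i$
$$
|u_i-u_i'|\le2\,\mathbb E_\xi\#\{l:|r_{il}-h\xi|\le2\|r-r'\|_\infty\}\lesssim n\tau+x\lesssim nx\tau .
$$
The subdifferential of the $\ell_1$ norm is monotone, so $\langle u-u',\mathbf X(\delta-\delta')\rangle\ge0$. Pairs that meet $T$ contribute nonnegative terms to $\langle u-u',r-r'\rangle$. Lemma S.1 then yields
$$
cn^2\tau^2/x\le\langle u-u',r-r'\rangle\le\langle u-u',\epsilon-\epsilon'\rangle\lesssim k_n\,nx\,\tau^2 .
$$
This says $n\lesssim x^2\log n$, contrary to (A4). The claim follows.

Every coordinate of a point of $B_I$ is also within distance one of $I$, because $\|\mathbf X\delta\|_\infty\lesssim x/\sqrt n\to0$. Hence the conditional probability of $\epsilon_T\in B_I$ is at most $\mathbb P\{\mathrm{dist}(\epsilon_1,I)\le1\}(C/n)^{k_n-1}$. The first factor sums to $O(n)$ over $j\in\mathbb Z$. Summing also over $T$, the probability that $\mathcal E$ holds and some $I$ contains $k_n$ residuals is at most
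$$
Cn\binom n{k_n}(C/n)^{k_n-1}\le n^2(Ce/k_n)^{k_n}\to0 .
$$
Every interval of length $1/n$ lies in some $I$, which completes the proof. $\square$

### S.4 Proof of Theorem 2.2

Here $h\ge n^{-2}$ and $L_h''$ is $Ch^{-2}$-Lipschitz. Replacing $\hat\delta$ by the nearest point of $\mathcal N$ changes the entries of $\hat J_h$ by $O(n^{-5})$. By Proposition 2.1, w.h.p. the residuals at that net point are *spread*, meaning that every interval of length $2h$ contains at most $D_n=C(1+nh)\ell$ of them.

Fix $\delta\in\mathcal N$ and coordinates $k,l$. Let $\Lambda_{i,j}$ be the truncated version of $L_h''(r_{ij}(\delta))(X_{ij})_k(X_{ij})_l$, and let $\bar\Lambda_i$ be its conditional mean given observation $i$. Then
$$
|\Lambda_{i,j}|\lesssim(\ell/h)1\{|r_{ij}(\delta)|\le h\},\qquad \mathbb E(|\Lambda_{i,j}|\mid X_i,\epsilon_i)\lesssim\ell .
$$
Write
$$
\sum_{i<j}\Lambda_{i,j}=\sum_jd_j+\sum_i(n-i)\bar\Lambda_i,\qquad d_j=\sum_{i<j}(\Lambda_{i,j}-\bar\Lambda_i).
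$$

Multiply $d_j$ by the indicator that the first $j-1$ residuals are spread. This changes nothing when the whole sample is spread. The resulting martingale differences are bounded by $CD_n\ell/h$, and each has conditional variance at most $C(D_n\ell/h)\,n\ell$. By (T3), except with probability $e^{-C_1x}$, their sum divided by $N$ is at most a constant times
$$
\ell\sqrt{\frac{D_nx}{n^2h}}+\ell\,\frac{D_nx}{n^2h}\lesssim\ell^2\sqrt{s/m}
$$
in absolute value. Here we used $D_nx/(n^2h)\lesssim s\ell^2/m\le1$.

By Hoeffding's inequality, with the same exceptional probability, $N^{-1}\sum_i(n-i)\bar\Lambda_i$ is within $C\ell\sqrt{x/n}$ of its mean. Up to the truncation error, that mean is
$$
\mathbb E\{2g_h(X_{12}^\top\delta)(X_{12})_k(X_{12})_l\}=(J_h)_{kl}+O(\|\delta\|_2).
$$
A union bound over $\delta,k,l$ proves the bound for $\hat J_h$. Omitting the predictor factors proves it for $\hat a_h$.

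The rest is the argument of Cai et al. (2011). For large $C_\gamma$, the matrix $J_h^{-1}$ is feasible in (1). The program separates over rows, so corresponding rows $\hat w$ of $\hat W_h$ and $w$ of $J_h^{-1}$ satisfy $\|\hat w\|_1\le\|w\|_1\lesssim1$. Hence $\|J_h(\hat w-w)\|_\infty\le2\gamma_n$ and $\|\hat w-w\|_\infty\lesssim\gamma_n$. With $M=\{l:|w_l|>\gamma_n\}$, (B1) gives
$$
\|\hat w-w\|_1\le2\|(\hat w-w)_M\|_1+2\|w_{M^c}\|_1\lesssim\gamma_n^{1-q}.\qquad\square
$$

### S.5 Proofs of Theorem 3.1 and Corollary 3.1

Let $\eta_i=2\psi_h(\epsilon_i)X_i$, with covariance matrix $\Omega=4\mathbb E\psi_h^2(\epsilon_1)\Sigma$. Then $\Sigma_Z=J_h^{-1}\Omega J_h^{-1}$.

By Hoeffding's inequality, $\max_i|u_i(\epsilon)/(n-1)-\psi_h(\epsilon_i)|\lesssim\sqrt{\ell/n}$ w.h.p. Conditioning on the errors, we obtain $\|\sqrt nS_h-n^{-1/2}\sum_i\eta_i\|_\infty\lesssim\ell/\sqrt n$ w.h.p. Theorem 2.1 now gives
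$$
\Big\|\sqrt n(\tilde\beta_h-\beta^*)-n^{-1/2}\sum_iJ_h^{-1}\eta_i\Big\|_\infty=o_p(\ell^{-1/2}).
$$
The first assertion follows from (T4).

Next, $T_{boot}=n^{-1/2}\hat W\sum_ie_i\hat\eta_i$, where $\hat\eta_i=2(n-1)^{-1}\sum_{j\ne i}L_h'(\hat\epsilon_{ij})X_{ij}$. Conditioning on the errors again, w.h.p.
$$
\max_i\Big\|\sum_{j\ne i}L_h'(\epsilon_{ij})X_j\Big\|_\infty\lesssim\sqrt{n\ell}.
$$
Therefore $\|\hat\eta_i-\eta_i\|_\infty\lesssim\sqrt\ell R_i/n+\ell/\sqrt n$ for all $i$. Put $\hat\Omega=n^{-1}\sum_i\hat\eta_i\hat\eta_i^\top$. By (S3) and the Cauchy–Schwarz and Bernstein inequalities, w.h.p.
$$
\|\hat\Omega-\Omega\|_{\max}\lesssim\ell\sqrt{s/n}=o(\ell^{-2}). \tag{S5}
$$
Given the data, $T_{boot}$ is centered Gaussian with covariance $\hat W\hat\Omega\hat W^\top$. This is within $o_p(\ell^{-2})$ of $\Sigma_Z$ in $\|\cdot\|_{\max}$, so (T4) gives the second assertion. The coverage statement follows because $\|Z_n\|_{\mathcal G}$ has a continuous distribution.

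Corollary 3.1(i) follows from Theorem 2.2. For (ii), use in addition that $|a_h-a_{1/n}|\lesssim1/n$ for $h\le1/n$. $\square$

### S.6 Proof of Theorem 3.2

The change of variables in Step 2 is of Kac–Rice type (Azaïs and Wschebor, 2009). Similar formulas give the densities of regression quantiles (Koenker and Bassett, 1978) and of minimum contrast estimators (Skovgaard, 1990). We use it to bound the density of the residuals.

*Step 1: reduction to the active columns.* Under (C1), $J_h=2a_hI$. By (S4), w.h.p. and uniformly in $k$,
$$
\lambda\hat z_k+2a_h\hat\delta_k=S_k(0)+o(n^{-1/2}),\qquad\hat z\in\partial\|\hat\beta_h\|_1. \tag{S6}
$$
The right side is at most $\{1/2+o(1)\}\lambda$ in absolute value. This forces $\hat\beta_{h,k}=0$ for $k\notin\mathcal S$. For $k\in\mathcal S$ it gives $|\hat\delta_k|<2\lambda$, so the signs are correct.

Let $A=\mathbf X_{\mathcal S}$ and $b=N\lambda\,\mathrm{sign}(\beta^*_{\mathcal S})$. W.h.p. there is $\delta\in\mathbb R^s$ such that $r=\hat\epsilon$ satisfies
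$$
r=\epsilon-A\delta,\qquad A^\top u(r)=b,\qquad\|\delta\|_2^2\le C_0^2x/n. \tag{S7}
$$

Also, w.h.p. $\hat\epsilon$ lies in the set $\mathcal R$ of vectors $r$ with
$$
\|r\|_\infty\le C\sqrt\ell,\qquad\|r\|_2^2\le n+C\sqrt{n\ell},\qquad\Big|\frac{\langle r,u(r)\rangle}{2a_hN}-1\Big|\le C\sqrt{\ell/n}.
$$
The first two bounds follow from $\|\mathbf X\hat\delta\|_\infty\le1$, $|\epsilon^\top\mathbf X\hat\delta|\lesssim\sqrt{n\ell}\|\hat\delta\|_1\lesssim x$ and $\|\mathbf X\hat\delta\|_2^2\lesssim x$.

For the third, both $yL_h'(y)$ and $L_h(y)$ are within $h$ of $|y|$. Convexity gives $|\Psi(\hat\epsilon)-\Psi(\epsilon)|/N\le\lambda\|\hat\delta\|_1\lesssim x/n$. Finally, $N^{-1}\sum_{i<j}|\epsilon_{ij}|=2/\sqrt\pi+O_p(n^{-1/2})$ and $2a_h=2/\sqrt\pi+O(h^2)$.

On $\mathcal R$, the Cauchy–Schwarz inequality gives $\|u(r)\|_2\gtrsim n^{3/2}$.

*Step 2: change of variables.* Partition $\mathcal R$ according to the first index $i$ with $u_i(r)\ne0$. On each part, solve $A^\top u(r)=b$ for the row $A_i$, and set $\epsilon=r+A\delta$. This defines a $C^1$ map
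$$
(r,\delta,A_{-i})\mapsto(\epsilon,A_i,A_{-i})
$$
between spaces of the same dimension. With $A_{-i}$ fixed,
$$
dA_i=-A^\top H\,dr/u_i,\qquad d\epsilon=dr+A\,d\delta+(dA)\delta .
$$
Row operations remove the term $(dA)\delta$. The absolute Jacobian is therefore $\det(A^\top HA)/|u_i|^s$.

Apply the area formula and integrate over $A_{-i}$. For a Borel set $E\subseteq\mathcal R$, the probability that (S7) has a solution with $r\in E$ is at most
$$
\int_E\int_{\|\delta\|_2^2\le C_0^2x/n}p_\delta(r)\,q_\delta(b\mid r)\,\mathbb E_\delta\{\det(A^\top HA)\mid r,\ A^\top u=b\}\,d\delta\,dr. \tag{S8}
$$
The subscript means that $\delta$ is fixed and $r=\epsilon-A\delta$. Here $p_\delta$ is the density of $r$, and $q_\delta$ is the conditional density of $A^\top u(r)$. All $o(1)$ terms below are uniform over the domain of integration.

*Step 3: the two densities.* Put $t=\|\delta\|_2^2$, $y=\delta/(1+t)$ and $\Gamma=(I+\delta\delta^\top)^{-1}$. Let $\phi_n$ be the standard Gaussian density on $\mathbb R^n$. Since $r\sim N(0,(1+t)I)$ and $\log(1+t)\ge t/(1+t)$,
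$$
\frac{p_\delta(r)}{\phi_n(r)}\le\exp\Big\{\frac{t(\|r\|_2^2-n)}{2(1+t)}\Big\}\le\exp\big(Cx\sqrt{\ell/n}\big)=1+o(1).
$$

Given $r$, the rows of $A$ are independent with laws $N(-r_iy,\Gamma)$. Hence $A^\top u\sim N(-\langle r,u\rangle y,\|u\|_2^2\Gamma)$. So $q_\delta(b\mid r)$ is at most $(1+t)^{1/2}$ times the $N(0,\|u\|_2^2I)$ density at $b+\langle r,u\rangle y$.

The map $\delta\mapsto y$ is injective on our ball. Its Jacobian is $(1-t)(1+t)^{-s-1}=1+o(1)$, because $sx/n\to0$. Integrating in $y$ and using $s\sqrt{\ell/n}\to0$, we get
$$
\int q_\delta(b\mid r)\,d\delta\le\{1+o(1)\}\langle r,u\rangle^{-s}=\{1+o(1)\}(2a_hN)^{-s}.
$$

*Step 4: the determinant.* For a set $F$ of $s$ pairs, let $B_F$ be its $n\times s$ signed incidence matrix, and let $w_F(r)=\prod_{\{i,j\}\in F}2K_h(r_{ij})$. By the Cauchy–Binet formula,
$$
\det(A^\top HA)=\sum_Fw_F(r)\det(B_F^\top A)^2 .
$$
Only forests contribute, since otherwise $B_F$ has rank below $s$.

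For a forest, let the columns of $U$ be an orthonormal basis of the range of $B_F$. Then $U$ has at most $2s$ nonzero rows, and Hadamard's inequality gives
$$
\det(B_F^\top A)^2=\det(B_F^\top B_F)\det(U^\top A)^2\le2^s\det(U^\top A)^2 .
$$

Let $P=I-uu^\top/\|u\|_2^2$. Under the conditioning in (S8), $A$ has the law of $M+PG\Gamma^{1/2}$, where $G$ is a standard Gaussian matrix and
$$
M=ub^\top/\|u\|_2^2-Pr\,y^\top .
$$
This matrix has rank at most two. Since $\|b\|_2\lesssim n^2\sqrt{x/n}$, $\|y\|_2\lesssim\sqrt{x/n}$ and $\|Pr\|_\infty\lesssim\sqrt\ell$, its rows have norm $O(\sqrt{x\ell/n})$. Thus $\|U^\top M\|_F^2=o(s)$.

Furthermore, $\|U^\top u\|_2^2/\|u\|_2^2\lesssim s/n$. So the eigenvalues of $U^\top PU$, like those of $\Gamma$, lie in $[1/2,1]$. Factoring out the square roots of these two matrices, the conditional mean of $\det(U^\top A)^2$ is at most $\mathbb E\det(M_0+G_0)^2$. Here $G_0$ is an $s\times s$ standard Gaussian matrix, and $M_0$ has at most two nonzero singular values $\mu_1,\mu_2$, with $\mu_1^2+\mu_2^2=o(s)$.

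Rotate $M_0$ to diagonal form and expand the determinant. Distinct minors of $G_0$ are orthogonal in $L^2$, so
$$
\mathbb E\det(M_0+G_0)^2=s!+(s-1)!(\mu_1^2+\mu_2^2)+(s-2)!\mu_1^2\mu_2^2=s!\{1+o(1)\}.
$$
The terms with $\mu_2$ are absent if $s=1$.

Combining Steps 3 and 4, (S8) is at most
$$
\{1+o(1)\}\int_E\phi_n(r)\,\frac{s!}{N^s}\sum_{F\text{ forest}}\frac{w_F(r)}{a_h^s}\,dr. \tag{S9}
$$

*Step 5: only matchings matter.* If $F$ is a matching, then $\phi_nw_F/a_h^s$ is the density of $\mathbb Q$ given that $F$ was chosen. There are at most $N^s/s!$ matchings, so they contribute at most $\mathbb Q(E)$ to the integral in (S9).

For the other forests, draw $s$ pairs independently and uniformly. Let $\nu$ count the draws that meet an earlier pair. Then $\nu$ is dominated by a binomial variable with parameters $s$ and $4s/n$.

Suppose the draws form a forest. Those that meet no earlier pair are disjoint, and a tree with $j$ edges contains at most $(j+1)/2$ disjoint ones. So at most $3\nu$ edges belong to components with more than one edge. Under $\phi_n$, an isolated edge has mean weight $a_h$. Integrating out leaves bounds the contribution of every other edge by $\sqrt{2/\pi}\le2a_h$. The forests that are not matchings therefore have total mass at most
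$$
\mathbb E(8^\nu;\ \nu\ge1)\le\mathbb E9^\nu-1\le(1+32s/n)^s-1\to0 .
$$

We conclude that $\mathbb P(\hat\epsilon\in E)\le\mathbb Q(E)+o(1)$ uniformly over Borel sets $E\subseteq\mathbb R^n$. This is convergence in total variation. $\square$

### S.7 Proofs of Corollary 3.2 and Theorem 3.3

*Proof of Corollary 3.2.* By Theorem 3.2, we may compute under $\mathbb Q$, given the matching.

In a planted pair, $r_{ij}/h$ has density proportional to $K(v)g(hv)$. The $s$ terms $2K_h(r_{ij})$ are independent, with mean $2\{\kappa+O(h^2)\}/h$ and variance $O(h^{-2})$. They contribute $\{4\kappa s+O_p(\sqrt s)\}/(n^2h)$ to $\hat a_h$.

The coordinates form independent blocks of size at most two, and all marginal densities are bounded. A term joining two unplanted coordinates has mean $a_h$. The other $O(ns)$ terms joining distinct blocks have bounded means. Each term joining distinct blocks has second moment $O(1/h)$, and bounded conditional mean given either block. Together these terms contribute a variable with mean $a_h+O(s/n)$ and variance $O\{(n^2h)^{-1}+n^{-1}\}$. This proves the expansion.

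If $s\to\infty$, the remainder is $o_p\{1+s/(n^2h)\}$, which gives the last assertion. $\square$

*Proof of Theorem 3.3(i).* Since $h\to0$, we have $\mathbb E\psi_h^2(\epsilon_1)\to1/3$. Thus $\zeta_n=\sqrt{3n}\,S_k(0)/2$ is asymptotically standard normal. By (S5), $Q_{1-\alpha}=\{z_\alpha+o_p(1)\}/(\sqrt3\hat a_h)$. By (S6),
$$
\sqrt{3n}\,\hat a_h(\tilde\beta_{h,k}-\beta_k^*)=\frac{\hat a_h}{a_h}\{\zeta_n+o_p(1)\}-\mathrm{sign}(\beta_k^*)\,\frac{\sqrt3}2c_\lambda\sqrt\ell\Big(\frac{\hat a_h}{a_h}-1\Big).
$$
Corollary 3.2 and $s\ge\ell$ give
$$
\frac{\sqrt3}2c_\lambda\sqrt\ell\Big(\frac{\hat a_h}{a_h}-1\Big)=\theta_n+O_p\Big(\frac{\theta_n}{\sqrt s}+\sqrt{\frac{\theta_n\sqrt\ell}{s}}+\sqrt{\frac\ell n}\Big)=\theta_n+o_p(1+\theta_n).
$$
If $\theta<\infty$, then $\hat a_h/a_h\to_p1$ and the coverage formula follows. If $\theta=\infty$, the term containing $\zeta_n$ is $o_p(\theta_n)$, so the coverage tends to zero. The equivalence follows by passing to subsequences. $\square$

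*Proof of Theorem 3.3(ii).* By Corollary 3.2, w.h.p. $\hat a_h\gtrsim s/(n^2h)\to\infty$.

First consider any $\hat W$ with $\|\hat W\|_\infty\le1/(2\hat a_h)$. The correction $\hat W\hat S_h$ is $o_p(\lambda)$ in the sup-norm. By (S5) and the Gaussian maximal inequality, the half-width of (2) is also $o_p(\lambda)$. But (S6) gives $|\hat\delta_k|\gtrsim\lambda$ for $k\in\mathcal S$, so the coverage tends to zero. This settles $\hat W=I/(2\hat a_h)$.

Since (1) separates over rows, it also settles $\hat W_h$ once $I/(2\hat a_h)$ is shown to be feasible. It suffices to prove that w.h.p.
$$
\|\hat J_h/(2\hat a_h)-I\|_{\max}\lesssim\ell^{7/2}/\sqrt s. \tag{S10}
$$

The solutions of $A^\top u(\epsilon-A\delta)=b$ minimize the convex function $\Psi(\epsilon-A\delta)+b^\top\delta$. Along a segment of solutions, each $L_h(r_{ij})$ is affine, so either $r_{ij}$ is constant or $L_h''(r_{ij})$ vanishes throughout. All solutions therefore give the same matrix $H$.

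This matrix is a function of $(A,\epsilon)$, and it equals $H(\hat\epsilon)$ w.h.p. It is unchanged by $A\mapsto AO$ for any rotation $O$ that fixes $b$. Put $\bar H=H/\mathrm{tr}H$, with $\bar H=0$ if this is undefined. As $\mathrm{tr}H(\hat\epsilon)=2N\hat a_h$, w.h.p. $\hat J_h/(2\hat a_h)=\mathbf X^\top\bar H\mathbf X$.

Proposition 2.1 gives $\|H\|_2\lesssim\ell/h$, while $\mathrm{tr}H\gtrsim s/h$. Hence w.h.p.
$$
\|\bar H\|_F^2\le\|\bar H\|_2\lesssim\ell/s .
$$
Under $\mathbb Q$, the expected number of pairs within distance $h$ is $O(s)$. So w.h.p. $H$ has at most $s\ell$ nonzero rows. By a union bound, w.h.p. every submatrix of $A$ with at most $s\ell$ rows has squared operator norm $O(s\ell^2)$. Thus $\Xi=A^\top\bar HA$ satisfies $\|\Xi\|_2\lesssim\ell^3$.

We now bound the entries of $\mathbf X^\top\bar H\mathbf X-I$. The inactive columns are independent of $(A,\epsilon)$.

- If both indices are inactive, the Hanson–Wright inequality gives the uniform bound $O(\ell/\sqrt s+\ell^2/s)$.
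- If exactly one is active, the entry is conditionally centered Gaussian with variance at most $\|\bar H\|_2\|\Xi\|_2\lesssim\ell^4/s$. These entries are uniformly $O(\ell^{5/2}/\sqrt s)$.
- If both are active, the entry is $(\Xi-I)_{kl}$, which we treat by rotation.

The quantity $s^{-1}\mathrm{tr}\,\Xi$ is a weighted average of the numbers $\|A_i-A_j\|_2^2/(2s)$, so w.h.p. it equals $1+O(\sqrt{\ell/s})$. The matrix $\Xi$ has the same law as $O^\top\Xi O$, where $O$ is an independent uniform rotation fixing $b$. Each coordinate vector has a component of length $s^{-1/2}$ along $b$. Hence, given $\Xi$,
$$
\mathbb E_O(O^\top\Xi O)_{kl}=1\{k=l\}\,s^{-1}\mathrm{tr}\,\Xi+O(\|\Xi\|_2/\sqrt s).
$$
Each entry is a $2\|\Xi\|_2$-Lipschitz function of the rotation. Concentration on $SO(s-1)$ bounds all deviations from these means by $C\|\Xi\|_2\sqrt{\ell/s}$ w.h.p. This proves (S10).

Finally, let $\gamma_n\le(5s\ell)^{-1/2}$, and suppose that $W$ is feasible. W.h.p. $W\hat J_h$ has rank at most $s\ell$. On the other hand, since $\gamma_n\le1/2$ and $s\ell=o(p)$,
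$$
\mathrm{rank}(W\hat J_h)\ge\frac{\{\mathrm{tr}(W\hat J_h)\}^2}{\|W\hat J_h\|_F^2}\ge\frac1{9/p+4\gamma_n^2}>s\ell
$$
for large $n$. So w.h.p. (1) is infeasible. $\square$
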